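# Spherical Designs with an Order-Optimal Range of Exponents for Sparse Recovery by $\ell_q$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Womersley bounded the error of $\ell_q$ minimization for a signal on the $n$ nodes of a spherical design, observed through $m=(L+1)^2$ noisy Fourier coefficients. Their theorem assumes a null space inequality. We prove that for every large $n$ there is a well-separated spherical design on which this inequality holds for all supports of size $s$, provided that $n\ge C_0m$, $s\le c_0L^2$, and $q\le c_0/(\sqrt s\log(n/m))$. Here $c_0$ and $C_0$ are absolute constants, and the signal need not be separated or nonnegative. For global minimizers, the factor $n^{1-q/2}$ in the bound for the $q$th power of the error is replaced by $s^{1-q/2}$. The new bound is within a factor 16 of the best possible for any method on any equally weighted nodes. For $s\ge2$ and nodes with small covering radius, the range of $q$ is optimal up to a constant factor, even without noise. The designs are obtained by a probabilistic argument and are not explicit.

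**Key words.** sparse recovery, spherical design, nonconvex minimization, null space property, Remez inequality

**AMS subject classifications.** 90C26, 65D32, 41A17, 94A12

## 1. Introduction

Point sources on the unit sphere $\mathbb S^2\subset\mathbb R^3$ are often observed only through low order Fourier coefficients. We study the model of Chen and Womersley [7], in which the sources lie on the nodes of a cubature rule.

Write $\mathbb P_k$ for the spherical polynomials of degree at most $k$, a space of dimension $(k+1)^2$. Given nodes $\mathcal X_n=\{x_1,\dots,x_n\}$, let $Y\in\mathbb R^{m\times n}$, $m=(L+1)^2$, contain the values at the nodes of an orthonormal basis of $\mathbb P_L$. For a diagonal matrix $W$ of positive weights, put $A=YW^{1/2}$. If the rule is exact on $\mathbb P_{2L}$, then $AA^T=I$. The nodes form a spherical $t$-design if the equal weights $4\pi/n$ give a rule exact on $\mathbb P_t$. Except in Example 1.1, we use equal weights, and we set
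$$A=\sqrt{4\pi/n}\;Y,\qquad \Lambda=n/m .$$
The signal is estimated from data $c\in\mathbb R^m$ by solving
$$\min\ \|v\|_q^q\quad\text{s.t.}\quad\|Av-c\|_2\le\sigma,\qquad 0<q\le1.\tag{1}$$

The main recovery result of [7, Lemma 3.1 and Theorem 3.2] takes the following form for a $2L$-design. Let $v^*$ be feasible and supported on $J$, and let $\hat v$ be a local minimizer with $\|\hat v\|_q\le\|v^*\|_q$. If the projection $h$ of $\hat v-v^*$ onto $\ker A$ satisfies
$$\|h_J\|_q\le\gamma\|h_{J^c}\|_q\tag{2}$$
with $\gamma<1$, then
$$\|\hat v-v^*\|_q^q\le\frac{2^{1+q}}{1-\gamma^q}\,n^{1-q/2}\sigma^q.\tag{3}$$
This leaves open for which nodes, supports, and exponents (2) is true. The choice of nodes matters.

*Example 1.1.* A tensor product rule exact on $\mathbb P_{2L}$ has $n_\phi$ equally spaced, equally weighted nodes on each of its circles of latitude. There $\mathbb P_L$ restricts to trigonometric polynomials of degree at most $L$. If $n_\phi\ge2L+2$, then some $2L+2$ columns of $A$ are dependent, so no method recovers all $(L+1)$-sparse signals.

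Smaller supports are badly conditioned. Put $h_j=(-1)^j\binom{s-1}{j}$ on $s\le n_\phi$ consecutive nodes of a circle. Since the columns of $A$ have norm at most 1, the addition theorem and Bernstein's inequality give
$$\|Ah\|_2\le(2\pi L/n_\phi)^{s-1}\le\sqrt s\,(\pi L/n_\phi)^{s-1}\|h\|_2 .$$
When $n_\phi\ge\sqrt n$, noise is therefore amplified by a power of $\Lambda$ that is linear in $s$.

Earlier guarantees on the sphere restrict the signal. Bendory, Dekel, and Feuer [2] treat supports with separation of order $1/L$. Bendory and Eldar [3] treat nonnegative signals under a local density condition. Kunis, Möller, and von der Ohe [12] prove that Prony's method succeeds under an interpolation condition, which they verify for separated supports. The general theory of $\ell_q$ minimization [6, 11, 16] gives uniform recovery for small $q$, but it presupposes that all small sets of columns are independent or well conditioned.

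The closest results on conditioning concern the torus. Li [13] showed that generic clusters are better conditioned than collinear ones. Diab and Batenkov [9] found the exact exponent for separated clusters of given geometry. It has order $\sqrt s$ for a generic planar cluster of $s$ points, whereas their worst-case exponent on a Cartesian grid is linear in the cluster size. To verify (2) uniformly, we need the generic behavior for all subsets of one node set, with constants controlled in $s$. That node set must also be an exact design.

We show that such designs exist. For every large $n$ there is a well-separated design of strength of order $\sqrt n$ with the following property (Theorem 3.2). Whenever
$$\Lambda\ge C_0,\qquad 1\le s\le c_0L^2,\qquad 0<q\le\frac{c_0}{\sqrt s\,\log\Lambda},\tag{4}$$
inequality (2) holds with $\gamma^q=1/2$ for all $h\in\ker A$ and all $|J|\le s$, and (3) improves to
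$$\|\hat v-v^*\|_q^q\le4s^{1-q/2}\sigma^q,\qquad\|\hat v-v^*\|_2\le\Lambda^{C_0\sqrt s}\sigma.\tag{5}$$
Compared with Example 1.1, the recoverable sparsity rises from order $L$ to order $L^2$, and the noise exponent falls from order $s$ to order $\sqrt s$. For $s\ge2$, Theorem 4.1 gives matching lower bounds for (5). It also shows that, on nodes with small covering radius, (2) fails once $q$ exceeds a constant multiple of the bound in (4).

Section 2 constructs the designs, section 3 proves the recovery theorem, and section 4 proves its optimality.

Throughout, $\delta=n^{-1/2}$, $d$ is the geodesic distance, and $B(x,r)$ is a closed cap, equal to $\mathbb S^2$ if $r\ge\pi$. We write $\|p\|_E=\sup_E|p|$, and $|E|$ for the measure of a set or the size of a finite set. The letter $C$ denotes absolute constants that may change between occurrences. We often use the packing bound: a cap of radius $r$ contains at most $C(1+r^2/\varrho^2)$ points of a $\varrho$-separated set.

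## 2. Spherical designs for sparse signal recovery

We seek a design in which no polynomial of degree $k$ is very small at more than $O(k^2)$ nodes of a cap. We use the following known results.

**(T1)** There is $\lambda\in(0,1]$ such that, for all $t\ge1$ and $n\ge Ct^2$, some spherical $t$-design with $n$ nodes is $\lambda\delta$-separated [4]. Every $t$-design has covering radius $\max_x\min_id(x,x_i)\le C/t$ [18].

**(T2)** For each integer $\tau\ge1$ there is a symmetric kernel $H(x,y)$, of degree at most $2\tau$ in each variable, that reproduces $\mathbb P_\tau$ with respect to normalized surface measure and satisfies [8, section 2.6]
$$|H(x,y)|+\tau^{-1}|\nabla_xH(x,y)|\le C\tau^2(1+\tau d(x,y))^{-5}.$$

**(T3)** Let $f$ be a trigonometric polynomial of degree at most $k$. If $F$ is a subset of positive measure of an interval $I$, then $\|f\|_I\le(C|I|/|F|)^{2k}\|f\|_F$ [15]. Videnskii's inequality [5] gives $|f'(0)|\le k\|f\|_{[-\omega,\omega]}/\sin(\omega/2)$ for $0<\omega<\pi$.

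**(T4)** The Lovász local lemma has the following form [1, section 5.1]. Assign to each event $E$ of a finite family a subfamily $\Gamma(E)$ and a number $z_E\in[0,1)$. Suppose that the probability of $E$, conditional on the nonoccurrence of any collection of other events outside $\Gamma(E)$, is at most $z_E\prod_{E'\in\Gamma(E)}(1-z_{E'})$. Then with positive probability no event occurs.

We also use Fekete points. If a space of functions on a finite set $T$ has dimension $D$, choose $D$ points that maximize the modulus of the interpolation determinant. By Cramer's rule, the associated Lagrange functions are bounded by 1 on $T$.

From (T3) we get a Remez inequality on caps:
$$\|p\|_B\le(Cr^2/|E|)^{2k}\|p\|_E\qquad(p\in\mathbb P_k,\ E\subset B=B(x,r),\ |E|>0).\tag{6}$$
Indeed, take polar coordinates at a point of $B$ where $|p|$ is largest. Some geodesic of length $2r$ from that point meets $E$ in a set of length at least $|E|/(4\pi r)$, and (T3) applies along it.

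The first lemma provides a family of exact designs whose nodes behave almost like independent random points.

**Lemma 2.1.** *There are absolute constants $\theta,\varepsilon\in(0,1)$ such that the following holds for large $n$. Let $\tau=\lfloor\theta\sqrt n\rfloor$, and let $y_1,\dots,y_n$ be a $\lambda\delta$-separated $3\tau$-design given by (T1). Let $\mathcal D_i$ be the closed disc of radius $\varepsilon\delta$ about $0$ in the tangent plane at $y_i$. There is a continuous map $\xi\mapsto(x_1(\xi),\dots,x_n(\xi))$ on $\prod_i\mathcal D_i$ with these properties.*

(a) *The points $x_i(\xi)$ form a $(\tau-1)$-design, and $d(x_i(\xi),y_i)\le\lambda\delta/4$.*

(b) *If $\xi_j=\xi_j'$ whenever $d(y_j,y_i)\le R\delta$, then $d(x_i(\xi),x_i(\xi'))\le C\delta/R$.*

(c) *Let $\{y_i:i\in T\}$ be $1/\tau$-separated. If the $\xi_i$, $i\in T$, are independent and uniform, and the other $\xi_i$ are fixed, then $(x_i(\xi))_{i\in T}$ has density at most $(Cn)^{|T|}$.*

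*Proof.* Let $\gamma_i$ be the exponential map at $y_i$, and let $P_i$ be the orthogonal projection onto the tangent plane there. Put $K_{ij}(w)=H(\gamma_i(w),y_j)\gamma_i'(w)$. For a family $u=(u_i)$ of tangent vectors define
$$(\Pi u)_j=\frac1nP_j\sum_iH(y_i,y_j)u_i,\qquad \Phi(u)_j=\frac1nP_j\sum_i\int_0^1\big(K_{ij}(zu_i)-K_{ij}(0)\big)u_i\,dz.$$

Let $p\in\mathbb P_{\tau-1}$. Its tangential gradient $G$ has components in $\mathbb P_\tau$. Since the $y_j$ form a $3\tau$-design, $G(x)=\frac1n\sum_jH(x,y_j)G(y_j)$. With $\langle G,u\rangle=\sum_jG(y_j)\cdot u_j$, it follows that
$$\langle G,\Pi u\rangle=\langle G,u\rangle,\qquad\langle G,u+\Phi(u)\rangle=\sum_i\big(p(\gamma_i(u_i))-p(y_i)\big).$$
Hence the points $x_i=\gamma_i(u_i)$ form a $(\tau-1)$-design whenever
$$u=\xi-\Pi\xi-\Phi(u).\tag{7}$$

We solve (7) by contraction. Until $\theta$ and $\varepsilon$ are fixed below, the constants do not depend on them. Put
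$$d_{ij}=d(y_i,y_j),\qquad\omega_{ij}=(\tau^2/n)(1+\tau d_{ij})^{-5}.$$
Let $\|u\|_\infty=\max_i|u_i|\le\delta$. By (T2) and $\tau\delta\le1$, the $(j,i)$ blocks of $\Pi$ and $\Phi'(u)$ have norms at most $C\omega_{ij}$ and $C\omega_{ij}\|u\|_\infty/\delta$, respectively. Applying the packing bound on dyadic annuli gives
$$\sum_i\omega_{ij}(1+\tau d_{ij})\le C,\qquad\sum_{i\in T}\omega_{ij}\le C\theta^2\quad\text{for $T$ as in (c)}.\tag{8}$$
Thus $\|\Pi\|\le C$ and $\|\Phi'(u)\|\le C\|u\|_\infty/\delta$ as operators in the norm $\|\cdot\|_\infty$. The same bounds hold in each norm
$$\|w\|_{(l)}=\max_j\frac{|w_j|}{1+\tau d_{jl}},$$
because $1+\tau d_{il}\le(1+\tau d_{ij})(1+\tau d_{jl})$.

For a suitable $C$ and small $\varepsilon$, the right side of (7) therefore maps the ball $\|u\|_\infty\le C\varepsilon\delta$ into itself, with Lipschitz constant at most $1/2$ in all these norms. Its fixed point $u(\xi)$ is continuously differentiable, and
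$$u'(\xi)=(I+\Phi'(u))^{-1}(I-\Pi).$$
By (8), the $T\times T$ block of $u'(\xi)$ differs from the identity by at most $C(\varepsilon+\theta^2)$ in $\|\cdot\|_\infty$. Fix $\theta,\varepsilon$ so small that this is at most $1/2$, that $\|u(\xi)\|_\infty\le\lambda\delta/4$, and that (T1) applies with $t=3\tau$. Then (a) holds.

For (b), equation (7) gives
$$|u_i(\xi)-u_i(\xi')|\le\|u(\xi)-u(\xi')\|_{(i)}\le C\|\xi-\xi'\|_{(i)}\le\frac{C\delta}{\tau\delta R},$$
and $\tau\delta\ge\theta/2$.

For (c), the derivative of $\xi_T\mapsto u_T$ is within $1/2$ of the identity on a convex domain. So this map is injective. The eigenvalues of its derivative have modulus at least $1/2$, so its Jacobian is at least $4^{-|T|}$. Each $\gamma_i$ has Jacobian at least $1/2$ on the relevant disc. The density is thus at most $(8/(\pi\varepsilon^2\delta^2))^{|T|}$. ∎

Given $k\ge1$ and a cap $B$, call a tuple of points of $B$ *$\eta$-singular* if some $p\in\mathbb P_k$ with $\|p\|_B=1$ has modulus at most $\eta$ at all of them. The next proof adapts the sample compression argument of learning theory (see [10]).

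**Lemma 2.2.** *Let $B$ have radius $r$, and put $D=(k+1)^2$ and $N=4D$. The $\eta$-singular tuples in $B^N$ have measure at most $(Cr^2)^N\eta^{3D/(2k)}$.*

*Proof.* For each tuple $(z_1,\dots,z_N)$, Fekete points, supplemented if necessary, give a set $I$ of $D$ indices such that
$$\max_l|p(z_l)|\le D\max_{l\in I}|p(z_l)|\qquad\text{for all }p\in\mathbb P_k.\tag{9}$$
Fix $I$ and consider the closed set of singular tuples satisfying (9). Fix also $(z_l)_{l\in I}$. If the resulting section is nonempty, choose one $p$ with $\|p\|_B=1$ and $|p(z_l)|\le\eta$ for $l\in I$.

By (9), the other $3D$ points of every tuple in the section lie in $\{x\in B:|p(x)|\le D\eta\}$. By (6) and $D\le4^k$, this set has area at most $Cr^2\eta^{1/(2k)}$. Integrate over $(z_l)_{l\in I}$ and sum over the at most $2^N$ choices of $I$. ∎

**Theorem 2.3.** *There are absolute constants $a,c_1,C_1>0$ such that, for every large $n$, there is a $c_1\delta$-separated spherical $t$-design $\mathcal X_n$ with $t\ge c_1\sqrt n$ and the following property. If $k\ge1$ and $T$ is any set of at least $C_1k^2$ nodes in a cap $B$ of radius $r$, then*
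$$\|p\|_B\le\Big(\frac{nr^2}{k^2}\Big)^{ak}\|p\|_T\qquad\text{for all }p\in\mathbb P_k.\tag{10}$$

*Proof.* In Lemma 2.1, choose all $\xi_i$ independently and uniformly. By (a), every outcome has the required strength and separation. We show that some outcome satisfies (10) if $a$ is large.

*Step 1: the events.* Take an index $j$ and integers $k\ge1$ and $2k\le\rho\le13\sqrt n$. With $D,N$ as in Lemma 2.2, put
$$B'=B(y_j,2\rho\delta),\qquad M=(\rho/k)^k,\qquad V=\{i:d(y_i,y_j)\le M^{2a}\delta\}.$$
Note that $M\ge(\rho/k)2^{k-1}\ge\rho$. Let $\tilde\xi$ equal $\xi$ on $V$ and zero elsewhere.

Let $T$ be a set of $N$ indices such that the $y_i$, $i\in T$, are $1/\tau$-separated and lie in $B(y_j,\rho\delta)$. Define $E=E(j,k,\rho,T)$ to be the event that $(x_i(\tilde\xi))_{i\in T}$ is $2M^{-a}$-singular for $k$ and $B'$. It depends only on the variables indexed by $V_E=V\supset T$.

*Step 2: their probabilities.* Let $p_E$ be $(Cn)^N$ times the measure of the $2M^{-a}$-singular tuples in $\prod_{i\in T}B(y_i,\lambda\delta/4)$, with $C$ from (c). Then $E$ has probability at most $p_E$, conditionally on any values of the $\xi_i$, $i\notin T$. Put $z_E=e^Np_E$.

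The caps $B(y_i,\lambda\delta/4)$ are disjoint, and singularity does not depend on the order of the points. For fixed $j,k,\rho$, Lemma 2.2 therefore gives
$$\sum_Tz_E\le\frac{(C\rho^2)^N}{N!}(2M^{-a})^{3D/(2k)}\le C^D\Big(\frac\rho k\Big)^{8D-3aD/2}\le\Big(\frac\rho k\Big)^{-5aD/4}\le M^{-5a}.$$
Here we used $\rho/k\ge2$, $D\ge4k$, and that $a$ is large. For fixed $k,\rho$, an index $i$ belongs to $V$ for at most $CM^{4a}$ values of $j$. Hence, again for large $a$,
$$\sum_{E:\,i\in V_E}z_E\le C\sum_{k,\rho}M^{-a}\le C\sum_{\rho\ge2}\rho^{1-a}\le\frac12.\tag{11}$$

*Step 3: avoiding the events.* For $E=E(j,k,\rho,T)$, let $\Gamma(E)$ consist of the events $E'$ for which $V_{E'}$ meets $T$. Events outside $\Gamma(E)$ do not depend on $\xi_T$, so conditioning on their nonoccurrence leaves the probability of $E$ at most $p_E$. By (11), every $z_{E'}$ is at most $1/2$, and
$$z_E\prod_{E'\in\Gamma(E)}(1-z_{E'})\ge z_E\exp\Big(-2\sum_{E'\in\Gamma(E)}z_{E'}\Big)\ge z_Ee^{-N}=p_E.$$
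By (T4), some $\xi$ avoids all events. Fix it and put $x_i=x_i(\xi)$.

*Step 4: removing the truncation.* Take $j,k,\rho,T$ as in Step 1, and $p\in\mathbb P_k$ with $\|p\|_{B'}=1$. For $i\in T$, property (b) gives $d(x_i,x_i(\tilde\xi))\le C\delta M^{-2a}$. The $\delta$-neighborhood of $B(y_i,\delta/4)$ lies in $B'$, so Videnskii's inequality gives $|\nabla p|\le Ck/\delta$ on $B(y_i,\delta/4)$. For large $a$ we obtain
$$|p(x_i)-p(x_i(\tilde\xi))|\le CkM^{-2a}\le M^{-a}.$$
Since $E$ does not occur,
$$\|p\|_{B'}\le(\rho/k)^{ak}\max_{i\in T}|p(x_i)|\qquad\text{for all }p\in\mathbb P_k.\tag{12}$$

*Step 5: general sets.* Consider at least $C_1k^2$ nodes in a cap $B$. We may assume that its radius satisfies $r\le\pi$. If $C_1$ is large, the packing bound forces $nr^2\ge16k^2$. Each $y_i$ has at most $C$ other points $y_l$ within distance $1/\tau$. So, for large $C_1$, greedy selection from the given nodes yields a set $T$ of $N$ indices whose points $y_i$ are $1/\tau$-separated.

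Choose $j\in T$ and $\rho=\lceil3r/\delta\rceil$. Then $(j,k,\rho,T)$ is admissible in Step 1, $B\subset B'$, and $\rho/k\le4r\sqrt n/k\le nr^2/k^2$. Thus (12) implies (10). ∎

## 3. Conditions for recovery

In this section $\mathcal X_n$ is the design of Theorem 2.3. For large $\Lambda$ we have $t\ge2L$, so $\|A\|_2=1$.

We bound restricted singular values by constructing localized interpolating polynomials, following the duality approach of Li and Liao [14] (see also [13]). The new ingredient is (10), which lets a factor of degree $O(\sqrt s)$ vanish at a fixed fraction of any $s$ nodes. For localization we use the Fejér kernel
$$F_b(\vartheta)=\Big(\frac{\sin((b+1)\vartheta/2)}{(b+1)\sin(\vartheta/2)}\Big)^2,\qquad b=0,1,2,\dots.$$
It is a polynomial of degree $b$ in $\cos\vartheta$, and for $0\le\vartheta\le\pi$,
$$\max\{0,1-b\vartheta\}\le F_b(\vartheta)\le\min\Big\{1,\frac{\pi^2}{(b+1)^2\vartheta^2}\Big\}.\tag{13}$$

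**Lemma 3.1.** *There are absolute constants $c_2,C_2>0$ such that, if $\Lambda\ge C_2$ and $1\le s\le c_2L^2$, then*
$$\|Av\|_2\ge\Lambda^{-C_2\sqrt s}\|v\|_2\qquad\text{for every $s$-sparse }v\in\mathbb R^n.$$

*Proof.* Let $|v_j|=\|v\|_\infty$. Put $r=\Lambda\sqrt s/L$ and $B=B(x_j,r)$, so that $nr^2\le4\Lambda^3s$. Let $T_0$ be the set of nodes of the support of $v$ in $B\setminus\{x_j\}$. We first construct a polynomial that equals 1 at $x_j$ and vanishes on $T_0$.

Suppose that $T_l$ is defined and $|T_l|\ge C_1$. Let $k_l=\lfloor(|T_l|/C_1)^{1/2}\rfloor$. By (10), restriction to $T_l$ is injective on $\{p\in\mathbb P_{k_l}:p(x_j)=0\}$. Choose Fekete points $I_l\subset T_l$ for this space, and let $f_l$ be 1 minus the sum of their Lagrange functions. Then $f_l(x_j)=1$, $f_l$ vanishes on $I_l$, and $\|f_l\|_{T_l}\le(k_l+1)^2$. By (10),
$$\log\|f_l\|_B\le Ck_l\big(\log\Lambda+\log(s/k_l^2)\big)\le Ck_l\log\Lambda+Cs^{1/4}k_l^{1/2}.$$

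Put $T_{l+1}=T_l\setminus I_l$. Since
$$|I_l|=(k_l+1)^2-1\ge\frac{3|T_l|}{4C_1},$$
we have $k_l\le\beta^l\sqrt s$ for an absolute $\beta<1$. The process ends with fewer than $C_1$ nodes left. For each remaining node $x_i$, take the factor $|x-x_i|^2/|x_j-x_i|^2$. It belongs to $\mathbb P_1$ and, by separation, is at most $Cnr^2\le C\Lambda^3s$ on $B$.

Let $f$ be the product of all these factors. Summing the geometric series gives $\deg f\le C\sqrt s$ and $\|f\|_B\le\Lambda^{C\sqrt s}$. Write $\vartheta=d(x,x_j)$. Outside $B$, apply (6) to the pair $B\subset B(x_j,\vartheta)$. We obtain an absolute constant $C_3$, valid for all $\Lambda\ge2$, such that
$$\deg f\le C_3\sqrt s,\qquad|f(x)|\le\big(\Lambda\max\{1,\vartheta/r\}\big)^{C_3\sqrt s}.$$

Now set
$$\kappa=\lceil(C_3+2)\sqrt s\rceil,\qquad b=\lfloor L/(2\kappa)\rfloor,\qquad g(x)=f(x)F_b(\vartheta)^\kappa.$$
For small $c_2$, we have $g\in\mathbb P_L$. For large $\Lambda$, (13) gives
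$$F_b(\vartheta)^\kappa\le\Big(\frac{2\pi\kappa}{\Lambda\sqrt s}\cdot\frac r\vartheta\Big)^{2\kappa}\le\Lambda^{-\kappa}(r/\vartheta)^{2\kappa}.$$
Thus $|g|\le\Lambda^{C_3\sqrt s}$ on $B$, while $|g|\le\Lambda^{-2\sqrt s}(r/\vartheta)^2\le1/(2s)$ outside $B$. Integration gives $\|g\|_{L^2}\le3r\Lambda^{C_3\sqrt s}$. Since $g(x_j)=1$ and $g$ vanishes on $T_0$,
$$\frac{\|v\|_2}{2\sqrt s}\le\frac{|v_j|}2\le\Big|\sum_iv_ig(x_i)\Big|\le\|g\|_{L^2}\|Yv\|_2\le C\sqrt s\,\Lambda^{3/2+C_3\sqrt s}\|Av\|_2.$$
This proves the lemma for large $C_2$. ∎

The passage from Lemma 3.1 to recovery is the standard argument of Chartrand [6] and Foucart and Lai [11]. We include it to obtain the stated constants.

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ such that the design $\mathcal X_n$ of Theorem 2.3 has the following properties for all $L,s,q$ satisfying (4) and every index set $J$ with $|J|\le s$.*

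(i) *Every $h\in\ker A$ satisfies $\|h_J\|_q^q\le\frac12\|h_{J^c}\|_q^q$.*

(ii) *If $v^*$ and $\hat v$ are feasible for (1), $v^*$ is supported on $J$, and $\|\hat v\|_q\le\|v^*\|_q$, then*
$$\|\hat v-v^*\|_q^q\le4s^{1-q/2}\sigma^q,\qquad\|\hat v-v^*\|_2\le\Lambda^{C_0\sqrt s}\sigma.$$

*In particular, (ii) applies to every global minimizer $\hat v$. For $\sigma=0$, every $s$-sparse signal is the unique global minimizer for its data.*

*Proof.* Put $\alpha=\Lambda^{-C_2\sqrt{5s}}$. Choose $c_0$ and $C_0$ so that (4) implies that Lemma 3.1 applies with sparsity $5s$, that $q<1$, and that
$$4/\alpha\le\min\{2^{1/q},\Lambda^{C_0\sqrt s}\}.\tag{14}$$

For $h\in\mathbb R^n$, let $U$ consist of $J$ and the indices of the $4s$ entries of $h_{J^c}$ of largest modulus. Entries outside $U$ have modulus at most $(4s)^{-1/q}\|h_{J^c}\|_q$, so
$$\|h_{U^c}\|_2\le(4s)^{1/2-1/q}\|h_{J^c}\|_q.$$
Lemma 3.1 and $\|A\|_2=1$ give $\alpha\|h_U\|_2\le\|Ah\|_2+\|h_{U^c}\|_2$. With (14), we obtain
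$$\|h\|_2\le\frac{\|Ah\|_2+2\|h_{U^c}\|_2}{\alpha}\le\frac{\|Ah\|_2}\alpha+2^{-1/q}s^{1/2-1/q}\|h_{J^c}\|_q.\tag{15}$$
Hölder's inequality gives $\|h_J\|_q\le s^{1/q-1/2}\|h\|_2$, and (i) follows.

For (ii), let $h=\hat v-v^*$. Then $\|Ah\|_2\le2\sigma$ and
$$\|v^*\|_q^q\ge\|\hat v\|_q^q\ge\|v^*\|_q^q-\|h_J\|_q^q+\|h_{J^c}\|_q^q.$$
Hence $\|h_{J^c}\|_q\le\|h_J\|_q\le s^{1/q-1/2}\|h\|_2$, and (15) yields $\|h\|_2\le4\sigma/\alpha$. Moreover,
$$\|h\|_q^q\le2\|h_J\|_q^q\le2s^{1-q/2}(4\sigma/\alpha)^q.$$
Both bounds now follow from (14). ∎

*Remark 3.1.* Theorem 3.2 of [7] is stated for $u=W^{1/2}v$, which for a design is a constant multiple of $v$. In either variable, the ratio of our $\ell_q$ bound to (3) is at most $2(s/n)^{1-q/2}$, whatever the value of $\gamma$. Under (4), part (ii) covers every pair $(\hat v,v^*)$ considered in [7] with $|J|\le s$, without assuming (2).

## 4. Optimality of the recovery conditions

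We now allow arbitrary nodes, still with $A=\sqrt{4\pi/n}\,Y$.

**Theorem 4.1.** *There is an absolute constant $C_4$ such that the following holds for any $n$ nodes, whenever $\Lambda\ge C_4$, $2\le s\le m$, and $0<q\le1$.*

(i) *Let $c=0$, and let $\hat v\in\mathbb R^n$ be any estimate. Each of the inequalities*
$$\|\hat v-v^*\|_q^q\ge\frac s4\Lambda^{q\sqrt s/9}\sigma^q,\qquad\|\hat v-v^*\|_2\ge\Lambda^{\sqrt s/9}\sigma$$
*holds for some feasible $s$-sparse $v^*$.*

(ii) *Suppose that the covering radius of the nodes is at most $\Lambda^{1/4}\delta$ and that $q\ge C_4/(\sqrt s\log\Lambda)$. Then some $h\in\ker A$ and some $J$ with $|J|=s$ satisfy $\|h_J\|_q>\|h_{J^c}\|_q$. Consequently, $h_J$ is not a global minimizer of (1) for $c=Ah_J$ and $\sigma=0$.*

*Proof.* Throughout, $\Lambda$ is large. Put $k=\lfloor\sqrt{s/2}\rfloor$, so that $2k^2\le s\le8k^2\le8^k$. Averaging over centers shows that some cap of area $4\pi s/n$ contains $s$ nodes. Let $J$ index these nodes, and let $z$ be the center. The radius is at most $\pi\sqrt{s/n}\le9k\delta$.

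Let $w_i\in\mathbb R^2$ be normal coordinates of $x_i$ at $z$, so $|w_i|=d(x_i,z)$. Say that $h$ has *order $l$* if $\sum_ih_iP(w_i)=0$ for all polynomials $P$ on $\mathbb R^2$ of degree less than $l$. For such $h$, Taylor's formula and Bernstein's inequality along geodesics through $z$ give
$$\Big|\sum_ih_ip(x_i)\Big|\le\Big(\frac{2eL}l\Big)^l\|p\|_{\mathbb S^2}\sum_i|h_i||w_i|^l\qquad(p\in\mathbb P_{2L}).\tag{16}$$

Consider the polytope of vectors of order $k$ supported on $J$ with $\|h\|_\infty\le1$, and let $h^0$ be a vertex. There are at most $k^2\le s/2$ order conditions, so at least $s/2$ entries of $h^0$ equal $\pm1$.

(i) Since $L\delta\le\Lambda^{-1/2}$, the right side of (16) for $h^0$ is at most
$$(144e\Lambda^{-1/2})^k\|p\|_{\mathbb S^2}\le\Lambda^{-\sqrt s/9}\|p\|_{\mathbb S^2}.$$
For $p\in\mathbb P_L$, the addition theorem gives $\|p\|_{\mathbb S^2}\le\sqrt{m/(4\pi)}\,\|p\|_{L^2}$. Hence $\|Ah^0\|_2\le\Lambda^{-\sqrt s/9}$, and both vectors $\pm\sigma\Lambda^{\sqrt s/9}h^0$ are feasible. The triangle inequalities for $\|\cdot\|_q^q$ and $\|\cdot\|_2$ prove (i).

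(ii) We turn $h^0$ into a null vector by corrections of small total $\ell_q$ cost. We use the following consequence of linear programming duality. If a linear functional on a $D$-dimensional function space is bounded by $\beta\|\cdot\|_S$ for a finite set $S$, then it is represented by a vector on $S$ with at most $D$ nonzero entries and $\ell_1$ norm at most $\beta$.

*Step 1: scales.* Let $C_*\ge2$ be a constant chosen in Step 2. Put $j_*=\lceil\log_2\log\Lambda\rceil$ and
$$k_j=2^jk,\qquad\epsilon_j=\frac1{50(j+1)^2},\qquad r_0=\Lambda^{1/3}k\delta,\qquad r_{j+1}=C_*\Lambda^{\epsilon_j}r_j.$$
For $j\le j_*$ we have $\Lambda^{1/3}k_j\delta\le r_j\le\Lambda^{2/5}k\delta\le\Lambda^{-1/10}$. We claim that
$$\max_{|w|\le r_j}|P(w)|\le11^{k_j}\max_{|w_i|\le r_j}|P(w_i)|\qquad(\deg P\le k_j).\tag{17}$$

This is a discrete Remez inequality of the kind studied in [17], and it has a short proof. Normalize the left side to 1, and put $Q(w)=P(w)(1-|w|^2/r_j^2)^{k_j}$. Chebyshev's growth bound gives $\max_{|w|\le r_j/2}|P|\ge4^{-k_j}$. So the maximum $\mu$ of $|Q|$ on $|w|\le r_j$ is at least $(3/16)^{k_j}$, and it must be attained in $|w|<0.95r_j$. By the covering assumption, some $w_i$ lies within $2\Lambda^{-1/12}r_j/k_j$ of a maximum point. Bernstein's interior inequality gives $|\nabla Q|\le Ck_j\mu/r_j$ on $|w|\le0.96r_j$. Thus $|P(w_i)|\ge|Q(w_i)|\ge\mu/2$, proving (17).

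*Step 2: raising the order.* We construct $h^j$ of order $k_j$, supported on $|w_i|\le r_j$, such that
$$\sum_i|h_i^j|(|w_i|/r_j)^{k_j}\le s.\tag{18}$$
This holds for $j=0$. Suppose that it holds for some $j<j_*$, and let $\deg P<k_{j+1}$.

A univariate polynomial of degree $l$ bounded by 1 on $[-1,1]$ has coefficients of total modulus at most $C^l$. Apply this on lines through the origin and use (17). On $|w|\le r_{j+1}$, the terms of $P$ of degree at least $k_j$ then have a sum of modulus at most
$$(C|w|/r_{j+1})^{k_j}\max_{|w_i|\le r_{j+1}}|P(w_i)|.$$
The other terms are annihilated by $h^j$. Choosing $C_*\ge2C$, we get from (18)
$$\Big|\sum_ih_i^jP(w_i)\Big|\le\frac s2\Lambda^{-\epsilon_jk_j}\max_{|w_i|\le r_{j+1}}|P(w_i)|.$$

By duality there is $g^j$, supported on at most $k_{j+1}^2\le2\cdot4^js$ of these nodes, such that $h^{j+1}=h^j-g^j$ has order $k_{j+1}$ and
$$\|g^j\|_1\le\frac s2\Lambda^{-\epsilon_jk_j}\le\Lambda^{-\epsilon_jk_j/2}.\tag{19}$$
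The last inequality uses $s\le8^k$ and $\inf_j2^j\epsilon_j>0$. Each of $h^j$ and $g^j$ contributes at most $s/2$ to (18) at level $j+1$, completing the induction.

*Step 3: an exact null vector.* Let $l=k_{j_*}\ge k\log\Lambda$. By (16) and (18),
$$\Big|\sum_ih_i^{j_*}p(x_i)\Big|\le(16e\Lambda^{-1/10})^l\|p\|_{\mathbb S^2}\le\tfrac12\Lambda^{-l/20}\|p\|_{\mathbb S^2}\qquad(p\in\mathbb P_{2L}).$$
Let $S$ be a maximal $1/(8L)$-separated set of nodes. Its covering radius is at most $1/(4L)$, so Bernstein's inequality gives $\|p\|_{\mathbb S^2}\le2\|p\|_S$ on $\mathbb P_{2L}$. By duality there is $g^*$, supported on $S$, such that $\|g^*\|_1\le\Lambda^{-l/20}$ and $h^{j_*}-g^*$ annihilates $\mathbb P_{2L}$.

Put
$$\kappa=\lceil2/q\rceil,\qquad b=\lfloor L/\max\{\kappa,k\}\rfloor,\qquad\chi(x)=F_b(d(x,z))^\kappa.$$
Since $\chi\in\mathbb P_L$, entrywise multiplication by $\chi(x_i)$ gives
$$h=\chi h^0-g\in\ker A,\qquad\text{where }g=\chi\Big(g^*+\sum_{j<j_*}g^j\Big).$$

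*Step 4: comparison.* We have $2\le\kappa q\le3$. By (13), $F_b\ge1/2$ at the nodes in $J$, so $\|\chi h^0\|_q^q\ge s/16$. By (13) and the packing bound,
$$\sum_{x\in S}\chi(x)^q\le C\Big(1+\frac{L^2}{(b+1)^2}\Big)\le C(q^{-2}+s).$$
Put $\zeta=qk\log\Lambda\ge C_4/\sqrt8$. Using (19) and $q^{-2}\le s\zeta^{-2}\log^2\Lambda$, we find
$$\|g\|_q^q\le2s\sum_{j\ge0}4^j\exp(-2^{j-1}\epsilon_j\zeta)+Cs\,(1+\zeta^{-2}\log^2\Lambda)\Lambda^{-\zeta/20}<\frac s{16}$$
for large $C_4$. Therefore
$$\|h_J\|_q^q\ge\frac s{16}-\|g_J\|_q^q>\|g_{J^c}\|_q^q=\|h_{J^c}\|_q^q.$$
The vector $-h_{J^c}$ has the same data as $h_J$ and a smaller objective value. ∎

*Remark 4.1.* By part (i), for $s\ge2$ the $\ell_q$ bound in Theorem 3.2 is optimal within a factor 16, and the exponent in the $\ell_2$ bound has optimal order. The factor 16 also covers $s=1$: for $c=0$, the vectors $\pm\sigma e_1$ are feasible, so any estimate has $\|\hat v-v^*\|_q^q\ge\sigma^q/2$ for one of them.

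*Remark 4.2.* By (T1), part (ii) applies to every $t$-design with $t\ge C(nm)^{1/4}$. This includes the designs of Theorem 2.3 when $\Lambda$ is large. For $2\le s\le c_0L^2$, the best exponent for exact recovery of all $s$-sparse signals on such designs thus has order $1/(\sqrt s\log\Lambda)$. Taking $q=1$ shows that, for large $\Lambda$, $\ell_1$ minimization already fails on some 2-sparse signal.

## 5. Concluding remarks

On suitable well-separated spherical designs, the null space hypothesis of Chen and Womersley holds for all supports in the range (4), and the error bound improves to one of optimal order. The sparsity range also has optimal order, since uniform recovery requires $2s\le m$.

The designs are not explicit, and we have not estimated the constants. In particular, the results do not cover the computed designs used in the experiments of [7]. Theorem 3.2 applies to any feasible point whose objective value does not exceed that of the signal, but we do not prove that a particular algorithm finds such a point.
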